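# Simple Scheduling Within a Logarithmic Factor of Optimal for Preemptive Queueing Networks with Poisson Arrivals and Bounded Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to minimize mean response time in an open network of preemptive single-server stations. For one station, the Gittins policy is optimal and the much simpler M-SERPT policy is a constant-factor approximation. For networks, no general optimal policy is known, and good single-station rules can be unstable.

We give a simple policy, *Timetable*, for networks with Poisson arrivals and i.i.d. jobs drawn from a known distribution. Routes are not chosen by the scheduler, have at most $\ell$ steps, and visit each station at most $\nu$ times. Sizes may be unknown, heavy-tailed, and correlated along a route. If the busiest station has load $\rho<1$, then Timetable's mean response time is
$$O\Big(\ell\,\nu\,\log\frac{2\ell}{1-\rho}\Big)$$
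times the optimum. The hidden constant is large but universal. In particular, it does not depend on the number of stations, the number of job classes, or the size distributions. The proof shows that, for fixed $\ell$, a network costs at most a logarithmic factor more than its stations would cost as isolated M/G/1 queues. A two-station example shows that this comparison is tight.

## 1 Introduction

Minimizing mean response time at a single preemptive M/G/1 queue is well understood. *Shortest remaining processing time* (SRPT) is optimal for known sizes [5], and *Gittins* is optimal for unknown sizes [4]. Scully, Harchol-Balter, and Scheller-Wolf [1] showed that little of Gittins's complexity is needed. Their M-SERPT policy ranks a job by the largest expected remaining size it has had so far, and it is a 5-approximation at every load.

Many jobs, however, need service at several stations in turn. The obvious approach is to run a familiar policy at every station, but each of the usual choices can fail badly.

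- *First-come, first-served* (FCFS) can make a network unstable even when every load is below 1 [8].
- SRPT can also make such a network unstable. So can *shortest expected remaining processing time* (SERPT) [9].
- *Processor sharing* (PS) is stable [10], but it holds $\rho/(1-\rho)$ jobs on average at a station of load $\rho$. With heavy-tailed sizes, $O(\log\frac1{1-\rho})$ can be enough [11].

This leads to our question:

> Can one simple rule come close to the optimal mean response time in every network, whatever the size distributions?

We give a positive answer, up to a logarithmic factor, for networks with Poisson arrivals and routes of bounded length.

### 1.1 Challenges

The analysis in [1] has two ingredients that networks lack. The first is a known optimal policy to compare against. The second is Poisson input. In a network, each station receives the output of other stations, and that output depends on how they are scheduled. Routes can form cycles, so a station can even disturb its own input.

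Near full load, a small disturbance can consume all of a station's spare capacity. Sizes may also span arbitrarily many orders of magnitude, so a disturbance that is negligible for one job can be enormous for another.

### 1.2 A New Simple Scheduling Policy: Timetable

Timetable has three parts.

- Each station uses a version of M-SERPT with the *median* remaining size in place of the mean.
- Each job carries a timetable computed from its own history. It competes for priority at a station only once its timetable says it should be there.
- A job that falls behind its timetable finishes its route in *recovery lanes*, which run PS on a small reserved share of each server.

A station with no other work may serve jobs that are ahead of their timetables in any order. Thus Timetable need not idle. Setting it up requires only conditional medians and two truncated moments per station and priority level.

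### 1.3 Contributions

All of our results concern the model of Section 2: Poisson arrivals, free preemption, a known job distribution, and uncontrolled routes with at most $\ell$ steps and at most $\nu$ visits per station.

- We bound every policy's mean response time from below by a sum of single-station terms (Section 4).
- We prove that Timetable is an $O(\ell\nu\log\frac{2\ell}{1-\rho})$-approximation (Section 5).
- We deduce that, for fixed $\ell$, the optimal cost of a network is within a logarithmic factor of the total optimal cost of its isolated stations. For Pareto sizes of infinite variance, Timetable's mean response time is $O(\log^2\frac1{1-\rho})$ (Section 6).
- We construct two-station networks in which *every* policy loses a factor $\Omega(\log\frac1{1-\rho})$ relative to the isolated stations (Section 7).

We do not obtain a constant approximation ratio. Section 8 discusses what one would require.

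### 1.4 Related Work

The closest earlier result is [1], from which we take the idea of a monotonic rank based on remaining size. Later guarantees cover multiserver queues [3], renewal arrivals [6], and generalized switches in heavy traffic [7]. In those models a job does not travel through a sequence of stations.

For multiclass networks, Brownian models suggest good policies [13, 16], and heavy-traffic optimality is known under complete resource pooling [14, 15]. These results fix the network and its size distributions and then take a limit. Linear programs give performance bounds for Markovian networks [17], and exact control of closed networks is provably intractable [12]. We know of no earlier policy whose approximation ratio is uniform over size distributions and subpolynomial in $1/(1-\rho)$, even for two stations in series.

Several of our tools have precedents. Jitter control and packet routing make packets follow planned times [18, 19]. Dynamic routing protocols set aside capacity for packets that miss their plan [20, 21]. Counting jobs by summing work over ranks comes from [3], and pairwise accounting of PS delays appears in [22]. The new steps are making timetables affordable for general unknown sizes, and bounding recovery time without any dependence on the size of the network or the range of job sizes.

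## 2 System Model and Preliminaries

There are finitely many stations, each with one unit-speed server. Service may be preempted or shared at no cost. The network starts empty, and jobs arrive as a Poisson process of rate $\lambda$. Jobs have i.i.d. *descriptions*
$$\omega=(I_h,Z_h,X_h)_{h=1}^{H},\qquad 1\le H\le\ell .$$
*Operation* $h$ needs $X_h>0$ units of service at station $I_h$, and it becomes available when operation $h-1$ completes. No station appears more than $\nu\le\ell$ times in a description.

When operation $h$ becomes available, the scheduler sees the *signal* $Z_h$, which lies in a standard Borel space. The signal determines $h$, $I_h$, and the job's earlier signals and sizes. Until the operation completes, the scheduler learns nothing more about it except its *age*, the service it has received. The distribution of $\omega$ is known and otherwise arbitrary. This covers known sizes, unknown sizes, class labels, and noisy estimates.

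A *policy* may use everything observed so far anywhere in the network, as well as independent randomness. With $N(t)$ the number of jobs present at time $t$, we define mean response time through Little's law:
$$\mathbf E[T_\pi]=\limsup_{\Delta\to\infty}\frac1{\lambda\Delta}\int_0^\Delta \mathbf E[N(t)]\,dt .$$
Let $T^*=\inf_\pi\mathbf E[T_\pi]$.

Define the rate $\lambda_i$ of operations at station $i$, and the expectation $\mathbf E_i$ over such an operation, by
$$\lambda_i\,\mathbf E_i[g(Z,X)]=\lambda\,\mathbf E\Big[\sum_{h:\,I_h=i}g(Z_h,X_h)\Big].$$
Let $\rho_i=\lambda_i\mathbf E_i[X]$ and $\rho=\max_i\rho_i$. We assume $\rho<1$ and write $\varepsilon=1-\rho$.

*Isolated station $i$* is the M/G/1 queue with arrival rate $\lambda_i$ whose jobs are independent pairs $(Z,X)$ with this distribution. Let $T_i^*$ be its optimal mean response time, and let
$$T_{\rm iso}=\sum_i\frac{\lambda_i}{\lambda}T_i^* .$$

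We use two standard facts about Poisson arrivals in $[0,\Delta]$.

- *Mecke's formula* [23]. To compute the expectation of a sum over jobs, add a tagged job $(t,\omega)$ to the Poisson process and integrate its expected term against $\lambda\,dt\,\mathbf P(d\omega)$.
- *Campbell's theorem* [24]. If $A$ is the sum of $g(t,\omega)\ge0$ over all jobs, then $\log\mathbf E[e^{\theta A}]=\lambda\int_0^\Delta\mathbf E[e^{\theta g(t,\omega)}-1]\,dt$.

### 2.1 Levels

Let $\bar F_z$ be the tail function of an operation's size given signal $z$.

**Definition 2.1.** For $k\in\mathbb Z$, let
$$b_k(z)=\inf\{a\ge0:\ \bar F_z(a+2^k)>\tfrac12\bar F_z(a)\},\qquad \inf\emptyset=\infty .$$
An operation's *level* at age $a$ is the least $k$ with $a<b_k(Z)$. Its *$k$-work* is $S_k=\min\{X,b_k(Z)\}$. Its *final level* is $\kappa=\min\{k:X\le b_k(Z)\}$.

Thus $b_k$ is the age at which the median remaining size first exceeds $2^k$. It is nondecreasing in $k$, equals $0$ for sufficiently negative $k$, and tends to $\infty$ with $k$. Levels are therefore finite and never decrease with age.

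**Definition 2.2.** For station $i$, whose index we leave implicit, let
$$\bar\rho_k=1-\lambda_i\mathbf E_i[S_k],\qquad \tau_k=\frac{\lambda_i}2\mathbf E_i[S_k^2],\qquad w_k=\frac{\tau_k}{\bar\rho_k}+2^k .$$

Note that $\bar\rho_k\in[\varepsilon,1]$ is nonincreasing in $k$ and $\tau_k$ is nondecreasing.

### 2.2 The Timetable Policy

Let
$$L=40+10\log\frac\ell\varepsilon,\qquad \Gamma=\frac{240\,\ell\nu L}{\varepsilon^2}.$$

**Definition 2.3.** A job's *timetable* is built recursively from $D_0=0$. For operation $h$, using the quantities of station $I_h$, define:

- the *floor* $f_h=\lceil\log_2(D_{h-1}/\Gamma)\rceil$, with $f_1=-\infty$;
- the *final rank* $k_h=\max\{\kappa_h,f_h\}$;
- the total $k_h$-work $Y_h$ of the job's operations $h'\le h$ at station $I_h$;
- the *allowance*
$$d_h=\frac{4\,(Y_h+9\nu L\,w_{k_h})}{\bar\rho_{k_h-1}},\qquad\text{and}\qquad D_h=D_{h-1}+d_h .$$

If the job arrives at time $t$, operation $h$ has *start time* $t+D_{h-1}$ and *deadline* $t+D_h$. The timetable's *length* is $D=D_H$.

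The timetable depends only on the job's own description. The scheduler can compute $d_h$ when operation $h$ completes, which is when it first needs it. Because $Y_h\ge X_h$, we have $\sum_hX_h\le D$.

**Definition 2.4.** Under *Timetable* (TT), a job becomes *late* when it completes an operation after that operation's deadline, and it stays late thereafter. Each station has three lanes.

- The *main lane* holds jobs that are not late and whose current operation has reached its start time. An operation's *rank* is the maximum of its level and its floor. The lane serves the operation of least rank, breaking ties by earliest start time.
- The *recovery lane* holds late jobs and serves them using PS.
- The *early lane* holds all other jobs.

If the main and recovery lanes are both nonempty, they are served at rates $1-\varepsilon/2$ and $\varepsilon/2$. If exactly one is nonempty, it gets the whole server. If both are empty, the station may idle or serve the early lane using any nonanticipating rule.

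Our bounds hold for every choice of early-lane rule.

## 3 Key Ideas

### 3.1 A Single-Station Benchmark

We compare both Timetable and the optimum with
$$J=\sum_iJ_i,\qquad J_i=\sum_{k\in\mathbb Z}\frac{\tau_k}{2^k\bar\rho_k}.$$
Under any policy, the $k$-work destined for station $i$ has long-run mean at least $\tau_k/\bar\rho_k$. A single job can account for only a limited amount of this work, which forces $\Omega(J/\ell)$ jobs to be present.

### 3.2 Why M-SERPT Is Not Enough

An allowance must cover a high quantile of an operation's delay, so it is at least of order $2^\kappa$. Under M-SERPT, the analogous quantity is the largest expected remaining size that the operation ever has. This can have infinite mean even when $\mathbf E[X]<\infty$, for instance when the tail of $X$ is of order $1/(x\log^2x)$. With medians, an operation promoted past level $k$ needs $2^k$ more service at least half the time. This keeps allowances affordable.

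### 3.3 Outline of the Lateness Bound

Shifting Poisson points by independent amounts preserves the Poisson property. Operations enter main lanes only at their start times, so the input to a main lane is a subset of a process that we can analyze without knowing how the network behaves. A Chernoff bound then shows that a job is late with probability polynomially small in $\varepsilon/\ell$.

### 3.4 Outline of the Recovery Time Bound

Late jobs are rare, but they come in correlated bursts. Floors limit this correlation: a job that is far into its timetable cannot take a very good rank. As a result, lateness can be blamed on recent arrivals, which are independent of the older jobs in the network.

We write total recovery time as a sum over pairs of jobs. Pairs that arrive close together cost at most the total length of the timetables. The other pairs cost at most half of the total response time, and we absorb that term into the quantity being bounded.

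## 4 Levels and Response Time

### 4.1 Properties of Levels

**Lemma 4.1.** *Conditional on an operation's signal, the following hold for all $a\ge0$ and $k\in\mathbb Z$.*

- (a) $\mathbf E[(S_k-a)^+]\le2^{k+1}\,\mathbf P(S_k>a)$.
- (b) $\sum_{k}2^{-k}\,\mathbf E[(S_k-a)^+]\le16\,\mathbf P(X>a)$.
- (c) $\mathbf P(X>b_k+2^k)\ge\frac12\mathbf P(\kappa>k)$.

*Proof.* We have $\mathbf P(S_k>x)=\bar F(x)\mathbf 1(x<b_k)$. By the definition of $b_k$, this at least halves whenever $x$ grows by $2^k$. Therefore
$$\mathbf E[(S_k-a)^+]\le2\int_a^{a+2^k}\mathbf P(S_k>x)\,dx,$$
which gives (a).

The definition of $b_k$ also gives $\mathbf P(S_k>x)\le2\,\mathbf P(x<X\le x+2^k)$. Substituting this above yields
$$\mathbf E[(S_k-a)^+]\le4\,\mathbf E\big[(X-a)\,\mathbf 1(0<X-a\le2^{k+1})\big].$$
Since $\sum_k2^{-k}y\,\mathbf 1(y\le2^{k+1})\le4$ for every $y>0$, part (b) follows.

Part (c) is trivial if $b_k=\infty$. Otherwise, right-continuity of $\bar F$ gives $\bar F(b_k+2^k)\ge\frac12\bar F(b_k)=\frac12\mathbf P(\kappa>k)$. ∎

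**Lemma 4.2.** *At each station, $\tau_k\le2^{k+1}$. Moreover, for $0\le\theta\le2^{-k-2}$,*
$$\lambda_i\mathbf E_i[e^{\theta S_k}-1]\le\theta(1-\bar\rho_k)+2\theta^2\tau_k .$$

*Proof.* Let $G(a)=\frac{\lambda_i}2\mathbf E_i[((S_k-a)^+)^2]$, so $G(0)=\tau_k$ and $-G'(a)=\lambda_i\mathbf E_i[(S_k-a)^+]\le1$. Integrating Lemma 4.1(a) over $[a,\infty)$ gives $G(a)\le-2^{k+1}G'(a)$. Hence $\tau_k\le2^{k+1}$ and $G(a)\le\tau_ke^{-a/2^{k+1}}$. By Taylor's formula,
$$\lambda_i\mathbf E_i[e^{\theta S_k}-1-\theta S_k]=\theta^2\tau_k+\theta^3\int_0^\infty e^{\theta a}G(a)\,da\le2\theta^2\tau_k.\qquad∎$$

Integrating Lemma 4.1(b) over $a$ gives $\sum_k2^{-k}\tau_k\le16\rho_i$, so $J$ is finite.

**Lemma 4.3.** *At each station,*
$$\lambda_i\mathbf E_i\Big[\frac{\tau_\kappa}{\bar\rho_\kappa\bar\rho_{\kappa-1}}\Big]\le4J_i,\qquad \lambda_i\mathbf E_i\Big[\frac X{\bar\rho_{\kappa-1}}\Big]\le16J_i,\qquad \lambda_i\mathbf E_i\Big[\frac{2^\kappa}{\bar\rho_{\kappa-1}}\Big]\le128J_i .$$

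*Proof.* By Lemma 4.1(c),
$$\bar\rho_{k-1}\ge\lambda_i\mathbf E_i[X-S_{k-1}]\ge2^{k-2}\lambda_i\mathbf P_i(\kappa\ge k).$$
Thus $\lambda_i\mathbf P_i(\kappa=k)/\bar\rho_{k-1}\le4\cdot2^{-k}$, which gives the first bound.

Call the second and third left-hand sides $\alpha$ and $\beta$, and note that $\alpha\le1/\varepsilon<\infty$. By Lemma 4.1(c) again,
$$\beta\le\sum_k\frac{2^k\lambda_i\mathbf P_i(\kappa\ge k)}{\bar\rho_{k-1}}\le2\sum_k\frac{2^k\lambda_i\mathbf P_i(\kappa\ge k,\ X>2^{k-1})}{\bar\rho_{k-1}}\le8\alpha .$$
The last step uses $\bar\rho_{k-1}\ge\bar\rho_{\kappa-1}$ for $k\le\kappa$, and $\sum_{k:\,2^k<2X}2^k\le4X$.

When $\kappa=k$ we have $X=S_k$. So by Cauchy–Schwarz,
$$\alpha^2\le\beta\cdot\lambda_i\mathbf E_i\Big[\frac{X^2}{2^\kappa\bar\rho_{\kappa-1}}\Big]\le8\alpha\cdot2J_i .$$
Therefore $\alpha\le16J_i$ and $\beta\le128J_i$. ∎

### 4.2 Response Time Bounds

**Proposition 4.4.** *Every policy $\pi$ satisfies $J\le16\,\ell\,\lambda\,\mathbf E[T_\pi]$.*

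*Proof.* Let $V_{i,k}(t)$ be the unserved $k$-work at time $t$ of all station-$i$ operations of jobs that have arrived. This includes operations that are not yet available.

Each arrival raises $V_{i,k}$ by the job's total $k$-work at station $i$, and $V_{i,k}$ falls at rate at most 1. It therefore dominates the workload of an initially empty M/G/1 queue with these totals as job sizes. As $t\to\infty$, that queue's mean workload increases to its Pollaczek–Khinchine value. This value is at least $\tau_k/\bar\rho_k$, because the square of a sum of nonnegative terms is at least the sum of their squares. By monotone convergence,
$$\liminf_{t\to\infty}\sum_{i,k}2^{-k}\,\mathbf E[V_{i,k}(t)]\ge J. \tag{1}$$

Now fix $t$ and one operation of a job that has arrived by time $t$. Condition on its signal, all arrival times, all other jobs' descriptions, and the policy's randomness. Its size $X$ still has tail $\bar F_Z$. Until it completes, everything the policy observes is determined by the conditioning. So the age $a$ it would have at time $t$ if it did not complete is also determined, with $a=0$ if it is not yet available.

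The operation is unfinished at time $t$ exactly when $X>a$, and its unserved $k$-work is $(S_k-a)^+$. By Lemma 4.1(b), the sum in (1) is at most 16 times the expected number of unfinished operations. That number is at most $\ell\,\mathbf E[N(t)]$. ∎

**Proposition 4.5.** *We have $J/16\le\lambda T_{\rm iso}\le20J$.*

*Proof.* Proposition 4.4, applied to isolated station $i$ with $\ell=1$, gives $J_i\le16\lambda_iT_i^*$.

Conversely, run the isolated station by least level with FCFS tiebreaking. A job with final level $\kappa$ is delayed only by the $\kappa$-work it finds on arrival and by the $(\kappa-1)$-work of later arrivals. The usual busy period calculation for monotonic ranks [1, 2] gives it mean response time $(\tau_\kappa/\bar\rho_\kappa+X)/\bar\rho_{\kappa-1}$. Lemma 4.3 then yields $\lambda_iT_i^*\le20J_i$. ∎

## 5 Upper Bound on Timetable's Approximation Ratio

**Theorem 5.1.** *Consider any network as in Section 2, with Poisson arrivals, maximum load $\rho<1$, and routes of at most $\ell$ operations that visit each station at most $\nu$ times. Let $L=40+10\log\frac{\ell}{1-\rho}$. For a universal constant $C$,*
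$$\mathbf E[T_{\rm TT}]\le C\,\nu L\;T_{\rm iso}\qquad\text{and}\qquad \mathbf E[T_{\rm TT}]\le C\,\ell\,\nu L\;T^* .$$

The proof, in Appendix A, combines the next three lemmas. It gives $C=1.5\times10^6$, which we have not tried to optimize.

### 5.1 Timetable Length Bound

**Lemma 5.2.** *We have $\lambda\,\mathbf E[D]\le15000\,\nu L\,J$.*

*Proof.* For each operation, let $Q=\sum_kS_k^2/(2^k\bar\rho_k)$, so that $\lambda_i\mathbf E_i[Q]=2J_i$.

Consider operation $h$ and write $k=k_h$. Apply $x\le2^k+x^2/2^k$ to each of the at most $\nu$ terms of $Y_h$. Since $2^k\le w_k$ and $\bar\rho_{k-1}\ge\bar\rho_k$, we get
$$d_h\le\frac{40\nu L\,w_k}{\bar\rho_{k-1}}+4\sum_{h':\,I_{h'}=I_h}Q_{h'} .$$
If $k\ne\kappa_h$, then $k=f_h$, so $2^k\le2D_{h-1}/\Gamma$. Lemma 4.2 gives $w_k\le3\cdot2^k/\varepsilon$, so in this case the first term is at most $D_{h-1}/\ell$. In both cases,
$$D_h\le\Big(1+\frac1\ell\Big)D_{h-1}+c_h,\qquad c_h=\frac{40\nu L\,w_{\kappa_h}}{\bar\rho_{\kappa_h-1}}+4\sum_{h':\,I_{h'}=I_h}Q_{h'} .$$
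Therefore $D\le e\sum_hc_h$. Each $Q_{h'}$ appears in at most $\nu$ of the $c_h$. By Lemma 4.3,
$$\lambda\,\mathbf E[D]\le e\,(40\cdot132\,\nu L+8\nu)\,J\le15000\,\nu LJ.\qquad∎$$

### 5.2 Lateness Bound

For the rest of this section, arrivals stop at a fixed time $\Delta$. For integers $n\ge1$, let
$$\delta_n=\ell\,\exp\Big(-L-\frac{n\varepsilon}{32\nu}\Big).$$

**Lemma 5.3.** *Add a tagged job with a given arrival time $t$ and a given description, and let $D$ be its timetable length. There are events $B_1,B_2,\dots$ such that:*

- (a) *if the tagged job becomes late, then some $B_n$ occurs;*
- (b) $\mathbf P(B_n)\le\delta_n$;
- (c) *$B_n$ is determined by the other jobs that arrive at or after time $t-(n+\Gamma)D$.*

*Moreover, the tagged job's expected time outside recovery lanes is at most $2D$.*

*Proof.* Fix an operation $h$ of the tagged job. Write $i$ for its station and $p$ for its start time. Abbreviate $k=k_h$, $w=w_k$, $Y=Y_h$, and $d=d_h$.

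For an interval $\mathcal I$, let $A_k(\mathcal I)$ be the total $k$-work of the other jobs' station-$i$ operations that have start time in $\mathcal I$ and floor at most $k$. Define $A_{k-1}$ likewise. These sums count operations whether or not they ever enter the main lane, so they depend only on arrival times and descriptions.

*Step 1: a long delay requires excess work.* Suppose operation $h$ is in the main lane at time $p+x$. Let $p-y$, with $y\ge0$, be the beginning of the maximal period containing $[p,p+x]$ during which this lane holds an operation of rank at most $k$.

During this period the lane works at rate at least $1-\varepsilon/2$, always at rank at most $k$. Ranks never decrease, so every operation it serves has start time at least $p-y$. An operation with start time after $p$ is served before time $p+x$ only at rank at most $k-1$. The tagged job supplies at most $Y$ of the work. Thus
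$$(1-\tfrac\varepsilon2)(y+x)\le Y+A_k([p-y,p])+A_{k-1}((p,p+x]).$$
Taking $n=\lfloor y/w\rfloor+1$, we see that the following event occurs:
$$B_{h,n}(x)=\big\{A\ge(1-\tfrac\varepsilon2)(nw+x)-w-Y\big\},$$
where $A=A_k([p-nw,p])+A_{k-1}((p,p+x])$.

*Step 2: excess work is unlikely.* Let $\theta=1/(8\nu w)$. Each job contributes at most $\nu$ terms $g_1,g_2,\dots$ to $A$, and by convexity
$$e^{\theta\sum_mg_m}-1\le\frac1\nu\sum_m\big(e^{\nu\theta g_m}-1\big).$$
An operation's start time is its job's arrival time plus a function of the description. So Campbell's theorem and Lemma 4.2 give
$$\begin{aligned}\log\mathbf E[e^{\theta A}]&\le\frac{nw}\nu\lambda_i\mathbf E_i[e^{\nu\theta S_k}-1]+\frac x\nu\lambda_i\mathbf E_i[e^{\nu\theta S_{k-1}}-1]\\&\le\theta nw\,(1-\tfrac34\bar\rho_k)+\theta x\,(1-\tfrac34\bar\rho_{k-1}).\end{aligned}$$
Here we used $\nu\theta\le2^{-k-3}$ and $2\nu\theta\tau_{k-1}\le2\nu\theta\tau_k\le\bar\rho_k/4\le\bar\rho_{k-1}/4$. Since $\bar\rho_{k-1}\ge\bar\rho_k\ge\varepsilon$, Markov's inequality yields
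$$\mathbf P(B_{h,n}(x))\le\exp\Big(\theta\Big(w+Y-\frac{nw\varepsilon}4-\frac{x\bar\rho_{k-1}}4\Big)\Big).$$
Set $x=d+v$ with $v\ge0$. We have $d\bar\rho_{k-1}/4=Y+9\nu Lw$ and $\theta\bar\rho_{k-1}/4\ge1/d$, so
$$\mathbf P(B_{h,n}(d+v))\le\exp\Big(-L-\frac{n\varepsilon}{32\nu}-\frac vd\Big). \tag{2}$$

*Step 3: conclusion.* Let $B_n=\bigcup_hB_{h,n}(d_h)$. Step 1 gives (a), and (2) gives (b).

An operation with floor at most $k$ has its start time within $\Gamma2^k\le\Gamma w$ of its job's arrival. So every job counted in $A$ arrives at or after $p-(n+\Gamma)w$. Since $p\ge t$ and $w\le D$, this proves (c).

Finally, the tagged job's time outside recovery lanes is at most $D$ plus the time it spends in main lanes after deadlines. Sum (2) over $n$ and integrate over $v$. The expected time after deadline $h$ is at most $(32\nu/\varepsilon)e^{-L}d_h\le d_h$, and these bounds sum to $D$. ∎

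### 5.3 Recovery Time Bound

Let $F$ be the expected sum of the response times of all jobs. Let $R$ be the expected total time they spend in recovery lanes. We chose $L$ so that
$$\ell\sum_{n\ge1}\delta_n\le\frac\varepsilon8,\qquad(\ell+1)\sum_{n\ge1}(n+\Gamma)\sqrt{2\delta_n}\le\frac\varepsilon8, \tag{3}$$
as we verify in Appendix A.

**Lemma 5.4.** *We have $R\le\lambda\Delta\,\mathbf E[D]+F/2$.*

*Proof.* *Step 1: reduction to pairs.* While an operation of size $X$ is in a recovery lane, the lane works at rate at least $\varepsilon/2$. Under PS, another operation of size $X'$ receives at most $\min\{X,X'\}$ of this work.

For jobs $j$ and $j'$, let $c(j,j')$ be the sum of $\min\{X,X'\}$ over pairs of operations at a common station, one from each job. If two jobs meet in a recovery lane, then the one that arrived second became late, and the other was in the network when it arrived. Therefore
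$$\frac\varepsilon2R\le\mathbf E\Big[\sum_j\mathbf 1(j\text{ becomes late})\Big(D^{(j)}+2\sum_{j'\in\mathcal P_j}c(j,j')\Big)\Big], \tag{4}$$
where $D^{(j)}$ is the timetable length of $j$, which bounds its total size, and $\mathcal P_j$ is the set of jobs present when $j$ arrives.

Apply Mecke's formula with $j$ as the tagged job $(t,\omega)$, and bound the indicator by $\sum_n\mathbf 1(B_n)$. The term $D^{(j)}$ contributes at most $\lambda\Delta\,\mathbf E[D]\sum_n\delta_n$.

For the other term, fix $n$ and let $g=(n+\Gamma)D$. Call $j'\in\mathcal P_j$ *old* if it arrived before $t-g$, and *recent* otherwise.

*Step 2: old jobs.* Consider the jobs that arrived before time $s$ and are still present at time $s$. Let $M_i(s)$ be the total number of station-$i$ operations in their descriptions, with $M_i(s)=0$ for $s\le0$. Every old job was present at time $t-g$, so
$$\sum_{j'\text{ old}}c(j,j')\le\sum_hX_h\,M_{I_h}(t-g).$$
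The variable $M_i(t-g)$ is determined by the arrivals before $t-g$ and the scheduler's randomness. It is therefore unaffected by adding the tagged job. By Lemma 5.3(c), it is also independent of $B_n$.

Multiply by $\mathbf 1(B_n)$ and take expectations. Integrating first over $t$ and then over $\omega$ gives at most
$$\delta_n\sum_i\rho_i\int_0^\infty\mathbf E[M_i(s)]\,ds\le\delta_n\,\ell F .$$

*Step 3: recent jobs.* Let $U_i$ be the sum of $\min\{X',D\}$ over the station-$i$ operations of all other jobs that arrive in $[t-g,t]$. This is a compound Poisson variable with mean at most $g$ and jumps at most $\ell D\le g$. Hence $\mathbf E[U_i^2]\le2g^2$.

The inequality $\min\{X,X'\}\le(1+X/D)\min\{X',D\}$ gives
$$\sum_{j'\text{ recent}}c(j,j')\le\sum_h\Big(1+\frac{X_h}D\Big)U_{I_h}.$$
The coefficients sum to at most $\ell+1$. By Cauchy–Schwarz, $\mathbf E[\mathbf 1(B_n)U_i]\le g\sqrt{2\delta_n}$. After integrating over $t$ and $\omega$, recent jobs contribute at most
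$$\lambda\Delta\,\mathbf E[D]\,(\ell+1)(n+\Gamma)\sqrt{2\delta_n}.$$

Summing over $n$ and using (3) in (4), we obtain
$$\frac\varepsilon2R\le\frac{3\varepsilon}8\lambda\Delta\,\mathbf E[D]+\frac\varepsilon4F.\qquad∎$$

## 6 Additional Implications of Timetable's Approximation Ratio

### 6.1 Networks Nearly Decompose

Under PS, a network's mean response time can be computed one station at a time [10]. The same is approximately true of *optimal* mean response time.

**Corollary 6.1.** *Under the assumptions of Theorem 5.1,*
$$\frac{T_{\rm iso}}{320\,\ell}\le T^*\le C\,\nu L\;T_{\rm iso}.$$

*Proof.* Propositions 4.4 and 4.5 give the lower bound, and Theorem 5.1 gives the upper bound. ∎

The factor $\ell$ on the left is necessary. Consider $\ell$ stations in series with all sizes equal to 1. Under FCFS, jobs wait only at the first station, so $T^*\le T_{\rm iso}/\ell+\ell-1$, while $T_{\rm iso}\to\infty$ as $\rho\to1$.

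### 6.2 Heavy-Tailed Sizes

**Corollary 6.2.** *Fix a distribution over routes of bounded length. Let operation sizes be unknown, independent of the route, and i.i.d. with tail $(1+x)^{-\alpha}$, where $1<\alpha<2$. As the Poisson arrival rate grows so that $\rho\to1$,*
$$\mathbf E[T_{\rm TT}]=O\Big(\log^2\frac1{1-\rho}\Big).$$

*Proof.* In an M/G/1 queue with these sizes and load $\rho$, serving the job of least age gives mean response time $O(\log\frac1{1-\rho})$ as $\rho\to1$ [11]. So $T_{\rm iso}$ is at most of this order. Now apply Theorem 5.1. ∎

In the same networks, PS has mean response time $\Theta(\frac1{1-\rho})$, and FCFS has infinite mean response time.

## 7 Lower Bound on the Cost of Connecting Stations

The logarithm in Corollary 6.1 cannot be removed.

**Theorem 7.1.** *There is a sequence of two-station networks with known sizes, $\ell=2$, $\nu=1$, and $\rho\to1$ in which*
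$$T^*\ge\frac1{1536}\log\Big(\frac1{1-\rho}\Big)\,T_{\rm iso}.$$

The example is a criss-cross network [13]. Station 1 would like to store its backlog in a few large jobs. Holding those jobs back starves station 2, which then takes a long time to catch up.

*Proof.* Let $n$ be a large integer. There are two job types, which the scheduler can tell apart.

- Type A arrives at rate $\lambda_A=1-n^{-2}-n^{-3}$. It has one operation, of size 1 at station 1.
- Type B arrives at rate $n^{-3}$. It has an operation of size $n$ at station 1, followed by one of size $n^3-n$ at station 2.

The loads are $\rho=\rho_1=1-n^{-3}$ and $\rho_2=1-n^{-2}$.

*Step 1: the isolated stations.* Under PS, isolated station 2 holds at most $n^2$ jobs on average.

At isolated station 1, give type A preemptive priority and use FCFS within each type. There are at most $n^2$ type A jobs on average. The mean workload is $(\lambda_A+n^{-1})n^3/2\le n^3$, so there are at most $n^2+1$ type B jobs on average. Altogether, $\lambda T_{\rm iso}\le4n^2$.

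*Step 2: bursts at station 1.* Let $x=\frac18\log n$, $s=xn^6$, and $m=\lfloor\sqrt n\rfloor$. Fix $t\ge0$ and let $t_q=t+qs$. For $1\le q\le m$, call block $(t_{q-1},t_q]$ *heavy* if at least $s+xn^3$ work arrives for station 1 during it.

A block's work is compound Poisson with mean $s-xn^3$, variance at least $s$, and third cumulant at most $2s$. Being heavy thus requires exceeding the mean by at most $2\sqrt x$ standard deviations. By the Berry–Esseen theorem, the normal approximation has error $O(s^{-1/2})$. So each block is heavy with probability at least $n^{-1/4-o(1)}$.

The $m$ blocks are independent. For large $n$, some block is therefore heavy with probability at least $\frac12$.

*Step 3: every burst is costly.* Fix a policy $\pi$. If some block is heavy, let $\sigma$ be the end of the first heavy block. At time $\sigma$, station 1 holds at least $xn^3$ work, so one of two cases occurs.

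- Case 1: there are at least $xn^3/2$ type A jobs.
- Case 2: there are fewer, and so at least $xn^2/2$ type B jobs are at station 1.

In Case 2, these type B jobs and all later type B arrivals have their entire second operation ahead of them. At most $(t_m-\sigma)/(n^3-n)$ of them can leave by time $t_m$. Given the history up to $\sigma$, the mean number of later type B arrivals by $t_m$ is $(t_m-\sigma)/n^3$. So for large $n$, the conditional mean of $N(t_m)$ is at least
$$\frac{xn^2}2-\frac{ms}{n^5-n^3}\ge\frac{xn^2}4 .$$

Combining the two cases,
$$\frac1n\sum_{q=1}^m\mathbf E[N(t_q)]+\mathbf E[N(t_m)]\ge\frac{xn^2}2\mathbf P(\text{Case 1})+\frac{xn^2}4\mathbf P(\text{Case 2})\ge\frac{xn^2}8 .$$
Averaging over $t$ and using $m\le n$ gives $2\lambda\,\mathbf E[T_\pi]\ge xn^2/8$. By Step 1,
$$\frac{\mathbf E[T_\pi]}{T_{\rm iso}}\ge\frac x{64}=\frac1{1536}\log\frac1{1-\rho}.\qquad∎$$

## 8 Why Closing the Gap Is Hard

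For fixed $\ell\ge2$, Theorems 5.1 and 7.1 show that the worst-case ratio between $T^*$ and $T_{\rm iso}$, over networks of load at most $\rho$, is $\Theta(\log\frac1{1-\rho})$ as $\rho\to1$. They do not settle whether some simple policy is within a constant factor of $T^*$.

Theorem 7.1 does restrict how such a result could be proved. No lower bound that is at most a constant multiple of $T_{\rm iso}$ can establish it, even for two stations. A better bound must account for the effect of rare congestion at one station on later idleness at another.

Two other restrictions are also hard to remove with our method. Bounded route length enters both the lower bound and the recovery analysis, so we do not cover unbounded feedback. We also give all jobs equal weight. With weights, a very large job could deserve a very good rank, and the exponential moment bound in Lemma 4.2 would fail.

## 9 Conclusion

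We introduced Timetable and proved that it is an $O(\ell\nu\log\frac{2\ell}{1-\rho})$-approximation for mean response time in preemptive networks with Poisson arrivals, a known job distribution, and uncontrolled routes of bounded length. The guarantee is uniform over network size, size distributions, and the signals the scheduler receives about sizes.

The main open question is whether a simple policy achieves a ratio that depends only on $\ell$. It would also be useful to reduce our universal constant to a practical size.

## A Deferred Proofs

**Proof of (3).** Let $q=\ell/\varepsilon\ge1$. Then $e^{-L}=e^{-40}q^{-10}$ and $L\le40\sqrt q$. We use $\nu\le\ell$, together with $\sum_{n\ge1}e^{-cn}\le1/c$ and $\sum_{n\ge1}ne^{-cn}\le1/c^2$ for $c>0$.

For the first inequality,
$$\ell\sum_n\delta_n\le\frac{32\ell^3}\varepsilon e^{-L}\le32e^{-40}\varepsilon\le\frac\varepsilon8 .$$
For the second,
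$$\begin{aligned}(\ell+1)\sum_n(n+\Gamma)\sqrt{2\delta_n}&\le3\ell^{3/2}e^{-L/2}\Big(\frac{4096\,\ell^2}{\varepsilon^2}+\frac{15360\,\ell^3L}{\varepsilon^3}\Big)\\&\le48000\,e^{-20}\,Lq^{-1/2}\,\varepsilon\le\frac\varepsilon8.\qquad∎\end{aligned}$$

**Proof of Theorem 5.1.** Stop arrivals at time $\Delta$. We first check that $F$ is finite. A job spends at most its timetable length in early lanes. Whenever it is in any other lane, that lane works at rate at least $\varepsilon/2$. So its response time is at most $D+2W/\varepsilon$, where $W$ is the total size of all jobs. The number of jobs is Poisson, and $D$ and the job sizes have finite means, so $F<\infty$.

By Lemma 5.3, Mecke's formula, and Lemma 5.4,
$$F\le2\lambda\Delta\,\mathbf E[D]+R\le3\lambda\Delta\,\mathbf E[D]+\frac F2 .$$
Hence $F\le6\lambda\Delta\,\mathbf E[D]$.

Stopping arrivals at $\Delta$ does not change the network before $\Delta$. So in the original network, $\int_0^\Delta\mathbf E[N(t)]\,dt\le F$. Letting $\Delta\to\infty$ and applying Lemma 5.2,
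$$\mathbf E[T_{\rm TT}]\le6\,\mathbf E[D]\le90000\,\nu L\,\frac J\lambda .$$
Finally, $J\le16\lambda T_{\rm iso}$ by Proposition 4.5, and $J\le16\ell\lambda T^*$ by Proposition 4.4. ∎
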